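# Exact asymptotic worst-case rates of a Mann-type algorithm with slowly increasing inertial factors, with an application to the split variational inequality problem

Claude

*Autonomous unpublished manuscript*

**Abstract:** A Mann-type algorithm recently used for split variational inequality problems (SVIPs) admits any inertial factor $\Theta_n>-1$, with relaxation parameter $1/(\Theta_n+2)$. We determine how these factors affect its worst-case speed on a fixed nonexpansive mapping, assuming that $\Theta_n$ is nondecreasing and $\Theta_{n+1}-\Theta_n\to0$. On convex sets of diameter one in normed spaces, the worst residual after $n$ steps is asymptotic to $2(\pi\sum_{k<n}\psi(\Theta_k))^{-1/2}$, where $\psi$ is explicit and equals $\Theta+3/2$ for $\Theta\ge0$. In Hilbert spaces, with the initial point within distance one of a fixed point, it is asymptotic to $2(\mathrm e\sum_{k<n}(1+\Theta_k))^{-1/2}$. Unbounded factors therefore realize every exponent strictly between $1/2$ and $1$. Our method also gives the limiting constant of the Krasnosel'skiĭ–Mann iteration for every constant parameter in $(0,1)$, answering a question of Bravo and Cominetti. The Hilbert space result applies to solvable SVIPs with inverse strongly monotone operators and constant step sizes.

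**Keywords:** inertial algorithm; Mann iteration; asymptotic regularity; optimal transport; split variational inequality

**Mathematics Subject Classification:** 47H09, 47J25, 65K15, 60J10

## 1. Introduction

Let $\mathcal C\subseteq\mathcal H_1$ and $\mathcal Q\subseteq\mathcal H_2$ be nonempty closed convex subsets of real Hilbert spaces. Let $f$ and $g$ be operators on $\mathcal H_1$ and $\mathcal H_2$, and let $A:\mathcal H_1\to\mathcal H_2$ be bounded and linear. The split variational inequality problem (SVIP) asks for $x^*\in\mathcal C$ such that $Ax^*\in\mathcal Q$ and
$$\langle f(x^*),x-x^*\rangle\ge0\quad(x\in\mathcal C),\qquad \langle g(Ax^*),y-Ax^*\rangle\ge0\quad(y\in\mathcal Q).\tag{1.1}$$
Censor et al. [1] introduced this problem and solved it by iterating
$$S=G\big(\mathrm{Id}-\tau A^*(\mathrm{Id}-T)A\big),\quad G=P_{\mathcal C}(\mathrm{Id}-\lambda f),\quad T=P_{\mathcal Q}(\mathrm{Id}-\lambda g).\tag{1.2}$$

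Cholamjiak et al. [2], for $f=g=0$, and Madu et al. [3], for (1.1), studied the scheme
$$\omega_{n+1}=(1-\beta_n)\omega_n+\beta_nS\big(\omega_n+\Theta_{n-1}(\omega_n-\omega_{n-1})\big),\qquad\Theta_n=\frac{1-2\beta_n}{\beta_n},\tag{1.3}$$
with a self-adaptive step size $\tau$. Its distinctive feature is that $\Theta_n$ ranges over $(-1,\infty)$ rather than $[0,1)$. The analysis in [3] concerns weak convergence and gives no rate. Its argument keeps $\beta_n$ away from zero, so that $\Theta_n$ is bounded.

When $\Theta_n\equiv0$, scheme (1.3) is the case $\alpha=1/2$ of the Krasnosel'skiĭ–Mann (KM) iteration
$$y_{n+1}=(1-\alpha)y_n+\alpha Sy_n.\tag{1.4}$$
Let $R_n$ be the worst value of $\|y_n-Sy_n\|$ for nonexpansive self-maps of convex sets of diameter one in normed spaces. For (1.4), Baillon and Bruck [4] proved $R_n\le(\pi\alpha(1-\alpha)n)^{-1/2}$, and Cominetti et al. [5] extended this to variable parameters. Bravo and Cominetti [6] expressed $R_n$ through recursive optimal transport problems, an approach extended to general Mann iterations in [7, 8]. They asked [6, Section 5] whether
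$$\kappa_\infty(\alpha)=\lim_{n\to\infty}\sqrt{n\alpha(1-\alpha)}\,R_n\tag{1.5}$$
exists. Their computations suggested $\kappa_\infty(1/2)=\sqrt{2/(3\pi)}$, consistent with an earlier observation of Baillon and Bruck. In Hilbert spaces, Gu and Yang [9] found the exact worst case for $\alpha=1/2$, which is attained by a rotation.

Faster methods are known. Halpern's iteration has residual $O(1/n)$ [10, 11]. In Hilbert spaces, the fast KM method has residual $o(1/n)$ [12, 13], and Yang et al. [14] showed that it is an inertial scheme whose extrapolation factor grows linearly. Residual estimates for classical inertial factors appear in [15]. These results do not determine the worst case of (1.3) for nonzero constant factors or for factors that grow sublinearly. This leads to the following question.

**Question:** Do inertial factors outside $[0,1)$ make (1.3) faster in the worst case, and by exactly how much?

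We answer it for a fixed nonexpansive mapping and nondecreasing factors whose increments tend to zero. Put
$$\psi(\Theta)=\begin{cases}\Theta+\frac32,&\Theta\ge0,\\[1mm]\dfrac{(\Theta+1)(\Theta+3)}{\Theta+2},&-1<\Theta<0.\end{cases}$$
Our results are as follows.

- In normed spaces, $R_n\sim2\big(\pi\sum_{k<n}\psi(\Theta_k)\big)^{-1/2}$ (Theorem 3.4).
- In Hilbert spaces, with initial distance at most one from a fixed point, the worst residual is asymptotic to $2\big(\mathrm e\sum_{k<n}(1+\Theta_k)\big)^{-1/2}$ (Theorem 3.5).
- The hypothesis on the increments cannot be weakened to boundedness (Example 4.2).
- The limit (1.5) exists for every $\alpha\in(0,1)$ and is explicit. It equals $(\pi(2-\alpha))^{-1/2}$ for $\alpha\ge1/2$ (Theorem 4.3).

Thus negative factors worsen the asymptotic constant, positive factors improve it, and unbounded factors improve the order. The rates remain slower than Halpern's; the contribution is their exact determination.

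We take the transport formula and its Markov chain interpretation from [5–8]. The new step is to solve the transport recursion asymptotically. We compare it with strict super- and subsolutions of a heat equation, a device familiar from the theory of monotone schemes [16].

Section 2 collects definitions and lemmas. Section 3 states the algorithms and proves the two rate theorems. Section 4 contains examples and the KM constant, Section 5 treats the SVIP, and Section 6 concludes.

## 2. Preliminaries

We write $a_n\sim b_n$ if $a_n/b_n\to1$, and $t^+=\max\{t,0\}$. The letters $c,C$ denote positive constants that may change from line to line. They may depend on the parameter sequence and on quantities fixed in a proof, but not on the indices or the mapping.

### 2.1. Important definitions

**Definition 2.1.** A mapping $S$ is *nonexpansive* if $\|Sx-Sy\|\le\|x-y\|$ for all $x,y$. An operator $f$ on a Hilbert space is *$1/L$-inverse strongly monotone* if $L\langle fx-fy,x-y\rangle\ge\|fx-fy\|^2$ for all $x,y$.

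**Definition 2.2.** [17] A *Mann scheme* is a sequence of probability measures $\nu_n$ on $\{0,\dots,n\}$. From $x_0$ it generates
$$y_n=\sum_{i=0}^n\nu_n(i)x_i,\qquad x_{n+1}=Sy_n.$$
We let $I_n$ be a random index with law $\nu_n$, and put $\xi_n=n-I_n$.

The number $R_n$ is the supremum of $\|y_n-Sy_n\|$ over all convex subsets $\Omega$ of normed spaces with $\operatorname{diam}\Omega\le1$, all nonexpansive $S:\Omega\to\Omega$, and all $x_0\in\Omega$. The number $R_n^{\mathcal H}$ is the same supremum over nonexpansive self-maps of real Hilbert spaces having a fixed point within distance one of $x_0$.

**Definition 2.3.** Let $n>m$, and let $\nu^+,\nu^-$ be the positive and negative parts of $\nu_n-\nu_m$, with common mass $t$. A *coupling* is a random pair $(I,J)$ with marginals $\nu_n,\nu_m$. It is *simple* if $\mathbb P(I=J=i)=\min\{\nu_n(i),\nu_m(i)\}$ for all $i$. The *nested* coupling is the simple coupling that matches $\nu^+$ and $\nu^-$ in opposite orders:
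$$\mathbb P(I\le i,\ J\le j,\ I\ne J)=\big(\nu^+[0,i]+\nu^-[0,j]-t\big)^+.$$

For (1.4), the nested coupling is the inside-out plan of [6]. With $\xi=n-I$ and $\xi'=m-J$, summing joint tails shows that the nested coupling satisfies
$$\mathbb E[\xi\xi';I\ne J]\le\sum_{k,l\ge1}\big(\mathbb P(\xi_n\ge k)+\mathbb P(\xi_m\ge l)-t\big)^+.\tag{2.1}$$

**Definition 2.4.** [6–8] Set $d(0,0)=0$ and $d(i,0)=d(0,i)=1$ for $i\ge1$. Recursively, let $d(n+1,m+1)$ be the minimum of $\mathbb E\,d(I,J)$ over all couplings of $\nu_n$ and $\nu_m$.

### 2.2. Useful lemmas

The first lemma is due to [6–8]. We include a short proof.

**Lemma 2.5.** *The function $d$ is a pseudometric bounded by $1$, and each minimum in Definition 2.4 is attained by a simple coupling. If $S:\Omega\to\Omega$ is nonexpansive on a bounded convex set, then $\|x_i-x_j\|\le d(i,j)\operatorname{diam}\Omega$. Moreover,*
$$R_n=\mathbb E\,d(n+1,I_n).\tag{2.2}$$

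*Proof.* The optimal transport cost for a pseudometric is a pseudometric, so the first claim follows by induction. By Kantorovich–Rubinstein duality, this cost depends only on $\nu_n-\nu_m$. Hence some optimal coupling is simple.

For any coupling, $\|x_{n+1}-x_{m+1}\|\le\|y_n-y_m\|\le\mathbb E\|x_I-x_J\|$. Induction gives the distance bound, and with it "$\le$" in (2.2).

For the converse, let $\mathcal U$ be the set of functions $u:\{0,1,\dots\}\to[0,1]$ that are $1$-Lipschitz for $d$. Give $\Omega=[0,1]^{\mathcal U}$ the supremum norm, and put $x_i=(u(i))_{u\in\mathcal U}$ and $y_n=\sum_i\nu_n(i)x_i$. Duality gives $\|y_n-y_m\|=d(n+1,m+1)$. The mapping
$$(Sy)_u=\min\Big\{1,\ \inf_n\big(u(n+1)+\|y-y_n\|\big)\Big\}$$
is nonexpansive on $\Omega$ and satisfies $Sy_n=x_{n+1}$. The coordinate $u=d(\cdot,n+1)$ gives "$\ge$". □

**Lemma 2.6.** [18] *In a real Hilbert space the following hold.*

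(i) $\|(1-t)x+ty\|^2=(1-t)\|x\|^2+t\|y\|^2-t(1-t)\|x-y\|^2$.

(ii) *Let $S$ be a nonexpansive self-map with $\operatorname{Fix}S\ne\emptyset$. If $y_n-Sy_n\to0$ and $\|y_n-p\|$ converges for every $p\in\operatorname{Fix}S$, then $y_n$ converges weakly to a fixed point.*

## 3. Main results: algorithms and convergence analysis

### 3.1. The algorithms

**Assumption A:**

(A1) $-1<\Theta_0\le\Theta_1\le\cdots$.

(A2) $\Theta_{n+1}-\Theta_n\to0$.

Put $\beta_n=1/(\Theta_n+2)$. The following are Algorithms 3.1 and 3.2 of [3], written for a fixed mapping $S$.

> **Algorithm 3.1 (averaged form).**
> 1. Choose $x_0=\omega_0$ and set $n=0$.
> 2. Compute $y_n=(1-\beta_n)x_n+\beta_n\omega_n$ and $x_{n+1}=Sy_n$.
> 3. Compute $\omega_{n+1}=(1-\beta_n)\omega_n+\beta_nx_n$.
> 4. Increase $n$ and return to step 2.

> **Algorithm 3.2 (inertial form).**
> 1. Choose $\omega_0=\omega_1$ and set $n=0$.
> 2. Compute $y_n=\omega_{n+1}+\Theta_n(\omega_{n+1}-\omega_n)$.
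> 3. Compute $\omega_{n+2}=(1-\beta_{n+1})\omega_{n+1}+\beta_{n+1}Sy_n$.
> 4. Increase $n$ and return to step 2.

**Remark 3.1.**

(a) The two forms generate the same $y_n$ and $\omega_n$, because $(1+\Theta_n)\beta_n=1-\beta_n$; see [2, 3].

(b) Expanding $\omega_n$ shows that Algorithm 3.1 is the Mann scheme with
$$\mathbb P(\xi_n\ge k)=\beta_n\prod_{j=1}^{k-1}(1-\beta_{n-j}),\qquad1\le k\le n.\tag{3.1}$$

### 3.2. Convergence analysis

#### 3.2.1. A comparison principle for Mann schemes

Consider any Mann scheme, together with a number $\mu>0$, a nondecreasing sequence $\ell_n\ge1$, and real sequences $h_n,\psi_n$. Put $\Psi_n=\sum_{k<n}\psi_k$. In the applications, $\ell_n$ is the length of the memory and $h$ is a scale in which the gap between two coupled indices is a martingale. The sum $\Psi$ measures the variance that this gap can still accumulate.

For $n>m$ and a simple coupling $(I,J)$, write $\ell=\ell_n$, $D=n-m$, $s=\min\{D,\ell\}$, and
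$$\begin{aligned}
\Delta&=(h_I-h_J)-(h_{n+1}-h_{m+1}),\\
B&=(\Psi_{n+1}+\Psi_{m+1}-\Psi_I-\Psi_J)\mathbf 1_{I\ne J},\\
W&=1+\min\{\xi,D\}+\xi'\mathbf 1_{I\ne J}.
\end{aligned}$$

**Assumption B:**

(B1) We have $c\ell_n\le\psi_n\le C\ell_n$, $\ell_n^2=o(\Psi_n)$ and $\mathbb E\xi_n^2\le C\ell_n$. Also $h_0=0$, $c\le h_{n+1}-h_n\le C$ and $h_{n+1}-\mathbb Eh_{I_n}=\mu$.

(B2) For all large $m$ and all $n>m$, every simple coupling has $I\ge m\ge J$ on $\{I\ne J\}$, and $\mathbb EW^p\le C\ell^{p-2}s$ for $p=2,3$.

(B3) Along any sequence of simple couplings with $m\to\infty$ and $D/\ell$ bounded, $\liminf\mathbb E\Delta^2/s>0$.

(B4) Along any sequence of simple couplings with $m\to\infty$ and $D/\ell\to\infty$, we have $\mathbb E\Delta^2\le\mathbb EB+o(\ell)$. For nested couplings, $\mathbb E\Delta^2=\mathbb EB+o(\ell)$.

**Proposition 3.2.** *Under Assumption B, we have $R_n\sim\mu/\sqrt{\pi\Psi_n}$, and*
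$$d(i,j)\le C(i-j)/\sqrt{\Psi_i}\qquad(i>j).\tag{3.2}$$

*Proof.* Condition (B1) gives $\ell_n=o(n)$, $\Psi_n=o(n^2)$, $\Psi_{n+1}\sim\Psi_n$ and $\mathbb E\xi_n\le C$. Together with (B2), it gives
$$\mathbb E\Delta=0,\qquad|\Delta|\le CW,\qquad0\le B\le C\ell W,\qquad\mathbb EB\le C\ell.\tag{3.3}$$
In the situation of (B4), $\mathbb P(I=J)\le\mathbb P(\xi\ge D)\to0$, so eventually $\mathbb EB\ge c\ell$.

For $0<|\varepsilon|<1$, define
$$F(z)=c_\varepsilon\int_0^z\exp(-t^2/2-\varepsilon t)\,dt,$$
where $c_\varepsilon$ is chosen so that $F(\infty)=1+\varepsilon$. Then $F''(z)=-(z+\varepsilon)F'(z)$, and $c_\varepsilon\to\sqrt{2/\pi}$ as $\varepsilon\to0$. For $\gamma\in\mathbb R$ and $i>j$, put
$$v_\gamma(i,j)=\Psi_i+\Psi_j-\gamma,\qquad z_\gamma(i,j)=\frac{h_i-h_j}{\sqrt{v_\gamma(i,j)}},\qquad\Phi_\gamma=F(z_\gamma).$$
We set $z_\gamma=\infty$ if $v_\gamma\le0$, and $\Phi_\gamma(i,i)=0$. Note that
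$$z_0(i,j)\to\infty\quad\text{as }i\to\infty\text{ with }j\text{ fixed}.\tag{3.4}$$

**Step 1: a one-step inequality.** Fix $\varepsilon$ and $z^*>0$. We claim that there is $N$ with the following property. Whenever $\gamma\in\mathbb R$ and
$$n>m\ge N,\qquad v:=v_\gamma(n+1,m+1)\ge N\ell^2,\qquad z:=z_\gamma(n+1,m+1)\le z^*,$$
we have
$$\begin{cases}\mathbb E\Phi_\gamma(I,J)\le F(z)\ \text{ for the nested coupling},&\text{if }\varepsilon>0,\\ \mathbb E\Phi_\gamma(I,J)\ge F(z)\ \text{ for every simple coupling},&\text{if }\varepsilon<0.\end{cases}\tag{3.5}$$

Suppose not. Then there is a sequence of counterexamples with $m\to\infty$ and $\eta:=\ell/\sqrt v\to0$. Put $a=\Delta/\sqrt v$ and $b=B/v$. When $b<1$, we have $\Phi_\gamma(I,J)=F\big((z+a)/\sqrt{1-b}\big)$. Therefore
$$\Phi_\gamma(I,J)-F(z)=F'(z)a+\tfrac12F''(z)a^2+\tfrac12zF'(z)b+O(|a|^3+|a|b+b^2).$$
This is Taylor's formula if $|a|\le1$ and $b\le1/2$. Otherwise it holds because $\Phi_\gamma$ is bounded.

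By (B2) and (3.3), the remainder has expectation $O(\eta s/v)$. Since $F'\ge c$ on $[0,z^*]$,
$$\mathcal E:=\frac{2v}{F'(z)}\big(\mathbb E\Phi_\gamma(I,J)-F(z)\big)=z\,\mathbb EB-(z+\varepsilon)\mathbb E\Delta^2+O(\eta s).$$
After passing to a subsequence, one of two cases occurs.

*Case 1: $D/\ell$ is bounded.* Then $z\le Cs/\sqrt v$, so $z\,\mathbb EB$ and $z\,\mathbb E\Delta^2$ are $O(\eta s)$. Thus $\mathcal E=-\varepsilon\mathbb E\Delta^2+o(s)$, which eventually has the sign of $-\varepsilon$ by (B3).

*Case 2: $D/\ell\to\infty$.* Then eventually $s=\ell$, and $\eta=o(z)$ because $z\ge cD/\sqrt v$. There are three possibilities.

- If $\varepsilon>0$, then (B4) gives $\mathcal E=-\varepsilon\mathbb EB+o(\ell)<0$.
- If $\varepsilon<0$ and $z\le|\varepsilon|$, then $\mathcal E\ge z\,\mathbb EB-o(z\ell)>0$.
- If $\varepsilon<0$ and $z>|\varepsilon|$, then (B4) gives $\mathcal E\ge|\varepsilon|\mathbb EB-o(\ell)>0$.

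In each case (3.5) eventually holds, a contradiction.

Given $N$, choose $N_1\ge N$ such that $\Psi_n\ge N\ell_n^2$ for $n\ge N_1$.

**Step 2: a rough upper bound.** Take $\varepsilon>0$, so that $F$ is concave on $[0,\infty)$, and define $z^*$ by $F(z^*)=1$. By (3.4), there is $K\ge1$ with $K\Phi_0(i,j)\ge1$ whenever $j\le N_1$ and $i>j$.

We show $d(i,j)\le K\Phi_0(i,j)$ by induction on $i$. This is immediate if $j\le N_1$ or $z_0(i,j)\ge z^*$. Otherwise it follows from Definition 2.4, the induction hypothesis and (3.5). Since $F(z)\le c_\varepsilon z$, there is a constant $K_1$ with
$$d(i,j)\le K_1z_0(i,j).\tag{3.6}$$
This proves (3.2).

**Step 3: the sharp upper bound.** Keep $\varepsilon$ and $z^*$. Take $r$ large and put $\gamma=\varepsilon\Psi_{r+1}$. We show by induction on $i$ that $d(i,j)\le\Phi_\gamma(i,j)$ for $j<i\le r+1$.

We may assume $z_\gamma(i,j)<z^*$. Then $\Psi_i+\Psi_j>\gamma$ and $z_0(i,j)<z^*$, so (3.4) forces $j>N$ once $r$ is large. If $v_\gamma\le\gamma/(K_1z^*)^2$, concavity and (3.6) give
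$$\Phi_\gamma(i,j)\ge z_\gamma/z^*\ge K_1(h_i-h_j)/\sqrt\gamma\ge d(i,j).$$
Otherwise $v_\gamma\ge N\ell_r^2$ for large $r$, and (3.5) completes the induction.

By (2.2), with $I=I_r$,
$$R_r\le c_\varepsilon\,\mathbb E\frac{h_{r+1}-h_I}{\sqrt{v_\gamma(r+1,I)}}.$$
Here $v_\gamma(r+1,I)\ge(1-\varepsilon)\Psi_{r+1}$ always. It is at least $2(1-\varepsilon)\Psi_{r+1}$ unless $\Psi_{r+1}-\Psi_I>\gamma$. The expectation of the numerator over this exceptional event is at most
$$\gamma^{-1}\mathbb E\big[(h_{r+1}-h_I)(\Psi_{r+1}-\Psi_I)\big]\le C\ell_r^2/\gamma\to0.$$
Hence $\limsup\sqrt{\Psi_r}R_r\le\mu c_\varepsilon/\sqrt{2(1-\varepsilon)}$. The right side tends to $\mu/\sqrt\pi$ as $\varepsilon\downarrow0$.

**Step 4: the lower bound.** Let $T_i$ be the time needed to reach $0$ from $i$ by the Markov chain that moves from $n+1$ according to $\nu_n$. Conditioning on the first step and using (B1), induction gives $\mu\,\mathbb ET_i=h_i$ and
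$$\mu^2\operatorname{Var}T_i\le\sum_{k<i}\operatorname{Var}h_{I_k}\le C\Psi_i.$$
By induction and convexity, $d(i,j)$ is at least the total variation distance $\sup_E|\mathbb P(T_i\in E)-\mathbb P(T_j\in E)|$. The two means differ, so $d(i,j)>0$ for $i>j$. Chebyshev's inequality at the midpoint of the means gives $d(i,j)\ge1-C/z_0(i,j)^2$.

Take $\varepsilon<0$, and choose $z^*$ so that $d\ge1+\varepsilon$ wherever $z_0\ge z^*$. For those pairs, $d\ge\Phi_\gamma$ for every $\gamma$. Let $N,N_1$ correspond to these $\varepsilon,z^*$. By (3.4), only finitely many of the remaining pairs have $j\le N_1$. Fix $\gamma<0$ with $|\gamma|$ so large that $d\ge\Phi_\gamma$ on them.

For all other pairs, (3.5) applies to an optimal simple coupling. Induction therefore gives $d\ge\Phi_\gamma$ everywhere. Since $F$ is increasing and $F(z)\ge c_\varepsilon z-Cz^2$,
$$R_r\ge\mathbb EF\Big(\frac{h_{r+1}-h_{I_r}}{\sqrt{2\Psi_{r+1}-\gamma}}\Big)\ge\frac{\mu c_\varepsilon}{\sqrt{2\Psi_{r+1}-\gamma}}-\frac{C\ell_r}{\Psi_r}.$$
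Multiply by $\sqrt{\Psi_r}$, let $r\to\infty$, and then let $\varepsilon\uparrow0$. □

#### 3.2.2. Convergence analysis in normed spaces

For the rest of Section 3, put
$$\ell_n=\frac1{\beta_n},\qquad\psi_n=\psi(\Theta_n)=\ell_n-\max\{\tfrac12,\beta_n\},\qquad\Lambda_n=\sum_{k<n}(1+\Theta_k).$$
Also define
$$e_0=0,\qquad e_{n+1}=1+(1-2\beta_n)e_n,\qquad\delta_n=1-\beta_ne_n.$$
Under (A1), $\beta_n\le\beta_0<1$. Hence $\psi_n$ and $1+\Theta_n$ lie between $c\ell_n$ and $\ell_n$, and
$$|1-2\beta_n|\le1-(1-\beta_0)\beta_n.\tag{3.7}$$

**Lemma 3.3.** *Under Assumption A the following hold.*

(i) *For each fixed $K$, we have $\ell_k/\ell_n\to1$ and $\psi_k/\psi_n\to1$ uniformly for $n-K\ell_n\le k\le n$. Moreover, $\ell_n^2=o(\Psi_n)$ and $\ell_n^2=o(\Lambda_n)$.*

(ii) *We have $0<e_n\le\max\{1,\ell_n/2\}$ for $n\ge1$. Also $c\le\delta_n\le1$ and $\delta_n\to1/2$.*

*Proof.* (i) By (A2), $\ell_n=o(n)$, and $\ell_n-\ell_k=o(\ell_n)$ in the stated range. Also $0\le\psi_n-\psi_k\le2(\ell_n-\ell_k)$. Summing over the range gives $\liminf\ell_n^{-2}\sum_{k<n}\ell_k\ge K-1$, and $K$ is arbitrary.

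(ii) We use induction. If $\beta_n\le1/2$, then $1\le e_{n+1}\le\ell_n/2$. If $\beta_n>1/2$, then $2-2\beta_n\le e_{n+1}\le1$. This proves the bound on $e_n$, so $0\le\beta_ne_n\le\max\{\beta_0,1/2\}$. Next,
$$2e_{n+1}-\ell_{n+1}=(1-2\beta_n)(2e_n-\ell_n)-(\ell_{n+1}-\ell_n).$$
By (3.7), $u_n=|2\beta_ne_n-1|$ satisfies $u_{n+1}\le(1-c\beta_n)u_n+o(\beta_n)$. Since $\sum\beta_n=\infty$, it follows that $u_n\to0$. □

**Theorem 3.4.** *Under Assumption A, Algorithms 3.1 and 3.2 satisfy (3.2) and*
$$R_n\sim\frac2{\sqrt{\pi\sum_{k<n}\psi(\Theta_k)}}.$$

*Proof.* We verify Assumption B with $\mu=2$ and $h_n=n+e_n$.

**Condition (B1).** Run Algorithm 3.1 on $\mathbb R$ with $Sx=x+2$ and $x_0=0$. Induction gives $x_n=n+e_n$ and $\omega_n=n-e_n$. Hence $h_{n+1}-\mathbb Eh_{I_n}=2$. Also $h_{n+1}-h_n=2\delta_n$, which lies in $[c,2]$ and tends to $1$.

By (3.1) and (A1),
$$\mathbb P(\xi_n\ge k)\le\beta_n(1-\beta_n)^{k-1},\qquad\mathbb E\xi_n^p\le C\ell_n^{p-1}\quad(p=1,2,3).\tag{3.8}$$
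With Lemma 3.3, this proves (B1).

We record sharper estimates for later use. For fixed $K$, Lemma 3.3(i) gives $\sum_{j\le K\ell_n}(\beta_{n-j}-\beta_n)\to0$. Thus
$$\mathbb P(\xi_n\ge k)\sim\beta_n(1-\beta_n)^{k-1}\quad\text{uniformly for }1\le k\le K\ell_n.\tag{3.9}$$
Furthermore, $\mathbb E[\xi_n^p;\xi_n\ge K\ell_n]\le C\ell_n^{p-1}/K$ for $p=1,2$, with $C$ independent of $K$. Splitting at $K\ell_n$ and letting $K\to\infty$ yields
$$\begin{aligned}
\mathbb E\xi_n^2&=\sum_{k\ge1}(2k-1)\mathbb P(\xi_n\ge k)=2\ell_n-1+o(\ell_n),\\
\mathbb E(\Psi_{n+1}-\Psi_{I_n})&=\sum_{k=0}^n\psi_{n-k}\mathbb P(\xi_n\ge k)=2\psi_n+o(\ell_n),\\
\mathbb E(h_{n+1}-h_{I_n}-1-\xi_n)^2&=o(\ell_n).
\end{aligned}\tag{3.10}$$

**Condition (B2).** For $j<m<n$, formula (3.1) gives
$$\nu_n(j)=\theta\,\nu_m(j),\qquad\theta=\prod_{k=m}^{n-1}\frac{\ell_k-1}{\ell_{k+1}}<1.$$
So a simple coupling has $I\ge m\ge J$ on $\{I\ne J\}$, and
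$$\mathbb P(J=j,\ I\ne J)=(1-\theta)\nu_m(j)\qquad(j<m).\tag{3.11}$$
Each factor of $\theta$ is at most $1-1/\ell$. If $D\le\ell$ and $m$ is large, each is at least $1-4/\ell$. Therefore
$$cs/\ell\le1-\theta\le Cs/\ell.\tag{3.12}$$
For $p=2,3$, we obtain $\mathbb E[(\xi')^p;I\ne J]=(1-\theta)\mathbb E\xi_m^p\le C\ell^{p-2}s$. By (3.8), also
$$\mathbb E\min\{\xi,D\}^p\le\min\{C\ell^{p-1},D^p/\ell\}\le C\ell^{p-2}s.$$
This proves (B2).

**Condition (B3).** Let $D/\ell$ be bounded. On $\{I\ne J\}$ we have $\Delta\ge c\xi'-CD$. So there is a constant $K$ such that $\Delta\ge\ell$ whenever $I\ne J$ and $\xi'\ge K\ell$. Since $\ell_m\sim\ell$, (3.9) gives $\mathbb P(\xi_m\ge K\ell)\ge c/\ell$. By (3.11) and (3.12),
$$\mathbb E\Delta^2\ge\ell^2(1-\theta)\,c/\ell\ge cs.$$

**Condition (B4).** Let $D/\ell\to\infty$ and put $\beta=\lim\beta_n\in[0,1)$. On $\{I=J\}$ we have $\xi\ge D$ and $\xi'\le\xi$. By (3.8),
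$$\mathbb E[1+\xi+\xi';I=J]=o(1),\qquad\mathbb E[\xi\xi';I=J]=o(\ell).$$
Consequently (3.10) gives
$$\mathbb EB=2\psi_n+2\psi_m+o(\ell),\qquad\mathbb E\Delta^2=2\ell_n+2\ell_m-2-2\mathbb E\xi\xi'+o(\ell).$$
Subtracting,
$$\mathbb EB-\mathbb E\Delta^2=2\big(\mathbb E\xi\xi'-(2\beta-1)^+\big)+o(\ell).$$
Every coupling satisfies $\mathbb E\xi\xi'\ge\mathbb P(\xi\ge1,\xi'\ge1)\ge(\beta_n+\beta_m-1)^+$. This gives the inequality in (B4).

For the nested coupling, use (2.1), in which $t=\mathbb P(I\ne J)\to1$. If $(k,l)\ne(1,1)$, the two probabilities in (2.1) sum to at most $\beta(2-\beta)+o(1)$, uniformly in $k,l$. Since $\beta(2-\beta)<1$, all these terms eventually vanish. Hence $\mathbb E\xi\xi'\le(2\beta-1)^++o(\ell)$, which gives the equality in (B4).

Proposition 3.2 now proves the theorem. □

#### 3.2.3. Convergence analysis in Hilbert spaces

**Theorem 3.5.** *Under Assumption A, Algorithms 3.1 and 3.2 satisfy*
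$$R_n^{\mathcal H}\sim\frac2{\sqrt{\mathrm e\sum_{k<n}(1+\Theta_k)}}.$$
*This value is attained asymptotically by rotations of the plane whose angles depend on $n$.*

*Proof.* Assume $S0=0$ and $\|x_0\|\le1$, so that all iterates lie in the invariant unit ball. Put
$$\sigma_k=\beta_k(1-\beta_k),\qquad\lambda_k=\tfrac14(1+\Theta_k)=\tfrac14\sigma_k\ell_k^2,\qquad a_k=\tfrac12(\|x_k\|^2+\|\omega_k\|^2).$$
Lemma 2.6(i) and $\|x_{k+1}\|\le\|y_k\|$ give
$$a_{k+1}\le a_k-\sigma_k\|x_k-\omega_k\|^2,\tag{3.13}$$
with equality for rotations. By Lemma 3.3(ii), $\sigma_ke_k^2\sim\lambda_k$.

**Step 1: normalized increments.** For $k\ge1$, define
$$u_k=\frac{x_{k+1}-x_k}{\delta_k},\qquad q_k=\frac{x_k-\omega_k}{e_k}=\frac{x_k-y_k}{1-\delta_k},\qquad w_k=u_k-q_k.$$
Lemma 2.5, (3.2) and $\mathbb E\xi_k\le C$ give
$$\|u_k\|+\|q_k\|\le C/\sqrt{\Lambda_k}.\tag{3.14}$$
With $\gamma_k=\beta_k\beta_{k+1}(1+\ell_{k+1}-\ell_k)$, the algorithm gives
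$$\begin{aligned}x_{k+1}-\omega_{k+1}&=(x_{k+1}-x_k)+(1-\beta_k)(x_k-\omega_k),\\y_{k+1}-y_k&=(1-\beta_{k+1})(x_{k+1}-x_k)+\gamma_k(x_k-\omega_k).\end{aligned}$$
Likewise, $e_{k+1}=\delta_k+(1-\beta_k)e_k$ and $\delta_{k+1}=(1-\beta_{k+1})\delta_k+\gamma_ke_k$. Thus $\theta_k=\delta_k/e_{k+1}$ and $\theta_k'=\gamma_ke_k/\delta_{k+1}$ lie in $[0,1]$. By Lemma 3.3, both are asymptotic to $\beta_k$. Using nonexpansiveness in the second relation, we obtain
$$q_{k+1}=q_k+\theta_kw_k,\qquad\|u_{k+1}\|\le\|u_k-\theta_k'w_k\|,\qquad Sy_k-y_k=q_k+\delta_kw_k.\tag{3.15}$$

**Step 2: the upper bound.** Fix $0<\varepsilon<1$. For large $n$, let $m$ be the least index with $\Lambda_m\ge\varepsilon\Lambda_n$, and put
$$V=\sum_{k=m}^{n-1}\lambda_k\sim\frac{(1-\varepsilon)\Lambda_n}4,\qquad t_k=\frac1V\sum_{j=m}^{k-1}\lambda_j.$$
In this step, sums run over $m\le k<n$, and error terms are uniform in $k$ and $S$ as $n\to\infty$.

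Define weights in $[0,1]$ backwards by $p_n=\delta_n$ and $p_k=p_{k+1}(1-\theta_k')+(1-p_{k+1})\theta_k$. Put
$$b_k=p_k\|u_k\|^2+(1-p_k)\|q_k\|^2.$$
By (3.13), (3.15) and Lemma 2.6(i), we have $\|Sy_n-y_n\|^2\le b_n$ and
$$a_{k+1}\le a_k-(1+o(1))\lambda_k\|q_k\|^2,\qquad b_{k+1}\le b_k-(1+o(1))\sigma_k\|w_k\|^2.\tag{3.16}$$
Since $a_m\le1$, and $b_m=O(1/V)$ by (3.14), summation gives
$$\sum\lambda_k\|q_k\|^2=O(1),\qquad V\sum\sigma_k\|w_k\|^2=O(1),\qquad\sum\lambda_k\|w_k\|^2=O(\ell_n^2/V)=o(1).$$
By the Cauchy–Schwarz inequality, $\sum\lambda_k\|q_k\|\|w_k\|=o(1)$. Hence also $\sum\lambda_k\big|b_k-\|q_k\|^2\big|=o(1)$.

Write $X_k\preceq Y_k$ when $\sum(X_k-Y_k)^+=o(1)$. Put $\bar x_k=(x_k+\omega_k)/2$ and $g_k=\langle\bar x_k,q_k\rangle$, so that $g_k=O(V^{-1/2})$. Since $\bar x_{k+1}-\bar x_k=(Sy_k-y_k)/2$, (3.15) gives
$$g_{k+1}-g_k=\tfrac12\langle q_k+\delta_kw_k,\ q_k+\theta_kw_k\rangle+\theta_k\langle\bar x_k,w_k\rangle.$$
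Multiply by $4\lambda_k$. We have $\|\bar x_k\|^2\le a_k$ and $4\lambda_k\theta_k\sim1-\beta_k=2\sqrt{\lambda_k\sigma_k}$. The arithmetic–geometric mean inequality therefore yields
$$2\lambda_k\|q_k\|^2\preceq4\lambda_k(g_{k+1}-g_k)+\frac{\lambda_ka_k}V+V\sigma_k\|w_k\|^2.\tag{3.17}$$

Let $P(t)=t\mathrm e^t$ and $Q(t)=(1-t)\mathrm e^t$. These are nonnegative on $[0,1]$, and satisfy $P'-Q=2P$ and $Q'=-P$. Define
$$E_k=P(t_k)Vb_k+Q(t_k)a_k.$$
The mesh $\max_k\lambda_k/V$ tends to zero, $b_{k+1}\le b_k$, and $\sum|a_{k+1}-a_k|\le1$. Hence
$$\begin{aligned}\big(P(t_{k+1})-P(t_k)\big)Vb_{k+1}&\preceq P'(t_k)\lambda_k\|q_k\|^2,\\ \big(Q(t_{k+1})-Q(t_k)\big)a_{k+1}&\preceq-P(t_k)\lambda_ka_k/V.\end{aligned}$$
Combining these with (3.16) and (3.17) gives
$$E_{k+1}-E_k\preceq P(t_k)\Big(2\lambda_k\|q_k\|^2-V\sigma_k\|w_k\|^2-\frac{\lambda_ka_k}V\Big)\preceq4P(t_k)\lambda_k(g_{k+1}-g_k).$$
The weights $P(t_k)\lambda_k$ are nondecreasing. Summation by parts bounds the sum of the last terms by $O(\ell_n/\sqrt V)=o(1)$. Thus
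$$\mathrm eVb_n=E_n\le E_m+o(1)\le1+o(1).$$
Letting $\varepsilon\downarrow0$ gives $\limsup\Lambda_n(R_n^{\mathcal H})^2\le4/\mathrm e$.

**Step 3: the lower bound.** For large $n$, take $x_0=1$ and $Sz=(1+\zeta)z$ on $\mathbb C$, where $|1+\zeta|=1$ and $|\zeta|^2=4/\Lambda_n$. Then $|\zeta|\ell_n\to0$. The difference $v_k=x_k-\omega_k$ satisfies
$$v_0=0,\qquad v_{k+1}=(1-2\beta_k)v_k+\zeta y_k.$$
By (3.7) and (A1), $|v_k|\le C|\zeta|\ell_k$. Hence $y_{k+1}-y_k=\zeta y_k-\beta_{k+1}v_{k+1}=O(|\zeta|)$.

The error $r_k=v_k-\zeta e_ky_k$ satisfies
$$r_0=0,\qquad r_{k+1}=(1-2\beta_k)r_k+\zeta e_{k+1}(y_k-y_{k+1}),$$
so $|r_k|\le C|\zeta|^2\ell_k^2$. Also $|y_k|^2=a_k+o(1)$ uniformly for $k\le n$. Equality in (3.13) now gives, uniformly for $k<n$,
$$a_{k+1}=\big(1-|\zeta|^2\sigma_ke_k^2\big)a_k+o(|\zeta|^2\ell_k).$$
The errors sum to $o(1)$. The numbers $|\zeta|^2\sigma_ke_k^2$ tend to zero uniformly, and their sum tends to $1$. Therefore $a_n\to1/\mathrm e$, and $|Sy_n-y_n|=|\zeta||y_n|\sim2/\sqrt{\mathrm e\Lambda_n}$. □

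## 4. Examples

**Example 4.1.** Theorems 3.4 and 3.5 give the following asymptotic values. The Hilbert space entry for $\Theta_n\equiv0$ agrees with [9].

| $\Theta_n$ | $R_n$ | $R_n^{\mathcal H}$ |
|---|---|---|
| $-1/2$ | $2\sqrt{6/(5\pi n)}$ | $2\sqrt{2/(\mathrm en)}$ |
| $0$ | $2\sqrt{2/(3\pi n)}$ | $2/\sqrt{\mathrm en}$ |
| constant $\Theta>0$ | $2/\sqrt{\pi(\Theta+3/2)n}$ | $2/\sqrt{\mathrm e(\Theta+1)n}$ |
| $n^s$, $0<s<1$ | $2\sqrt{(1+s)/\pi}\;n^{-(1+s)/2}$ | $2\sqrt{(1+s)/\mathrm e}\;n^{-(1+s)/2}$ |

**Example 4.2.** Let $Sx=-x$ on $\mathbb R$ and $x_0=1$. By induction, $x_n=(-1)^n\omega_n$, and
$$|y_n-Sy_n|=2\prod_{k\le n,\ k\text{ odd}}|1-2\beta_k|.$$
For $\Theta_n=an$ with $a>1$, this has exact order $n^{-1/a}$, whereas both rate formulas have order $1/n$. So (A2) cannot be replaced by boundedness of the increments. For a large constant $\Theta$, the same identity shows that the asymptotic regime begins only when $n$ is much larger than $\Theta$.

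Proposition 3.2 also applies to the KM iteration.

**Theorem 4.3.** *Let $0<\alpha<1$ and $q=1-\alpha$. Put $\Sigma=\sum_{k,l\ge1}(q^k+q^l-1)^+$, a sum with finitely many nonzero terms. For iteration (1.4), the limit (1.5) exists and*
$$\kappa_\infty(\alpha)=\Big[\pi\Big(2-\alpha-\frac{\alpha^2\Sigma}{1-\alpha}\Big)\Big]^{-1/2}.$$
*In particular, $\kappa_\infty(\alpha)=(\pi(2-\alpha))^{-1/2}$ for $\alpha\ge1/2$.*

*Proof.* Iteration (1.4) is the Mann scheme with $\mathbb P(\xi_n\ge k)=q^k$ for $0\le k\le n$. Take $h_0=0$ and
$$\ell_n=1,\qquad\mu=\frac1\alpha,\qquad h_n=n-1+\frac1\alpha\quad(n\ge1),\qquad\psi_n\equiv\bar\psi:=\frac{q(1+q)}\alpha-\alpha\Sigma.$$
Since $(q^k+q^l-1)^+\le q^{k+l}$, we have $\bar\psi\ge q/\alpha>0$. Running (1.4) from $0$ with $Sx=x+1/\alpha$ shows that $h_{n+1}-\mathbb Eh_{I_n}=\mu$.

All moments of $\xi_n$ are bounded, and $\nu_n(j)=q^D\nu_m(j)$ for $j\le m$. These facts give (B1) and (B2).

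If $D$ is bounded, there is an integer $K$ such that $\Delta\ge1$ on $\{I\ne J,\ \xi'\ge K\}$. For $m\ge K$, this event has probability $(1-q^D)q^K\ge\alpha q^K$. This gives (B3).

If $m,D\to\infty$, the event $\{I=J\}$ has probability $q^D$ and contributes $o(1)$ to all relevant moments. Since $\mathbb E\xi_n\to q/\alpha$ and $\mathbb E\xi_n^2\to q(1+q)/\alpha^2$, we get $\mathbb EB\to2\bar\psi/\alpha$ and
$$\mathbb EB-\mathbb E\Delta^2=2(\mathbb E\xi\xi'-\Sigma)+o(1).$$
Every coupling has $\mathbb P(\xi\ge k,\xi'\ge l)\ge(q^k+q^l-1)^+$ for $k,l\le m$. Thus $\mathbb E\xi\xi'\ge\Sigma$ for large $m$. For the nested coupling, (2.1) with $t=1-q^D$ gives $\mathbb E\xi\xi'\le\Sigma+o(1)$. This proves (B4).

Proposition 3.2 yields $R_n\sim1/(\alpha\sqrt{\pi\bar\psi n})$, which is the stated formula. Finally, $\Sigma=0$ when $q\le1/2$. □

## 5. Application to the split variational inequality problem

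Let $\Gamma$ denote the solution set of (1.1).

**Corollary 5.1.** *Suppose that $f$ and $g$ are $1/L$-inverse strongly monotone and $\Gamma\ne\emptyset$. Fix constants $0<\lambda\le2/L$ and $\tau>0$ with $\tau\|A\|^2<1$. Apply Algorithm 3.1 to the mapping (1.2) under Assumption A. Then $x_n$, $y_n$ and $\omega_n$ converge weakly to the same point of $\Gamma$, and*
$$\|y_n-Sy_n\|\le\frac{(2+o(1))\operatorname{dist}(x_0,\Gamma)}{\sqrt{\mathrm e\sum_{k<n}(1+\Theta_k)}},$$
*where the term $o(1)$ depends only on $(\Theta_k)$. As a uniform bound over all such problems and step sizes, this is asymptotically sharp.*

*Proof.* The mappings $G$ and $T$ are nonexpansive, and $\Gamma=\operatorname{Fix}G\cap A^{-1}(\operatorname{Fix}T)$; see [1]. Put $M=(\mathrm{Id}-T)A$ and $U=\mathrm{Id}-\tau A^*M$. Since $\mathrm{Id}-T$ is $1/2$-inverse strongly monotone,
$$\|Ux-Ux'\|^2\le\|x-x'\|^2-\tau(1-\tau\|A\|^2)\|Mx-Mx'\|^2.$$
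So $S=GU$ is nonexpansive. If $Sx=x$, taking $x'\in\Gamma$ gives $Mx=0$, and then $Gx=x$. Thus $\operatorname{Fix}S=\Gamma$, and Theorem 3.5 gives the bound.

For $p\in\Gamma$, (3.13) shows that $\|x_n-p\|^2+\|\omega_n-p\|^2$ converges. By (3.14), $\|x_n-\omega_n\|=O(\ell_n/\sqrt{\Lambda_n})\to0$. Hence $\|y_n-p\|$ converges, and Lemma 2.6(ii) gives weak convergence.

For sharpness, let $Z$ be a rotation from Theorem 3.5. Take $\mathcal C=\mathcal Q=\mathbb R^2$, $A=\mathrm{Id}$, $g=0$, $f=\mathrm{Id}-Z$, $L=2$ and $\lambda=1$. Then $S=Z$. □

**Remark 5.2.** Corollary 5.1 permits $\Theta_n\to\infty$ and does not use condition (3.1) of [3]. It does require a constant $\tau$. The self-adaptive step size of [2, 3] depends on the current point, so the resulting mapping need not be nonexpansive, and our theorems do not cover it.

## 6. Conclusions

For nondecreasing inertial factors with vanishing increments, the asymptotic worst-case residual of (1.3) on nonexpansive mappings is determined by a cumulative sum of the factors. We found its exact leading constant in normed spaces and in Hilbert spaces. In this class, factors beyond $[0,1)$ give a provable gain when they are large, and they change the order of convergence exactly when they are unbounded. The same comparison principle determines the limiting constant of the KM iteration with a constant parameter. We have not determined the exact constants for linearly growing factors or the rate for self-adaptive step sizes.

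## References

1. Y. Censor, A. Gibali, S. Reich, Algorithms for the split variational inequality problem, *Numer. Algor.*, **59** (2012), 301–323.
2. W. Cholamjiak, Y. Shehu, J.-C. Yao, Prediction of breast cancer through fast optimization techniques applied to machine learning, *Optimization*, **74** (2025), 3629–3657.
3. L. Madu, O. Iyiola, B. Wade, Fast and efficient optimization algorithms for split variational inequality problem with applications in data classification problems, *J. Ind. Manag. Optim.*, **22** (2026), 3605–3667.
4. J.-B. Baillon, R. E. Bruck, The rate of asymptotic regularity is $O(1/\sqrt n)$, in *Theory and Applications of Nonlinear Operators of Accretive and Monotone Type*, Dekker, 1996, 51–81.
5. R. Cominetti, J. A. Soto, J. Vaisman, On the rate of convergence of Krasnosel'skiĭ–Mann iterations and their connection with sums of Bernoullis, *Israel J. Math.*, **199** (2014), 757–772.
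6. M. Bravo, R. Cominetti, Sharp convergence rates for averaged nonexpansive maps, *Israel J. Math.*, **227** (2018), 163–188.
7. M. Bravo, T. Champion, R. Cominetti, Universal bounds for fixed point iterations via optimal transport metrics, *Appl. Set-Valued Anal. Optim.*, **4** (2022), 293–310.
8. J. P. Contreras, R. Cominetti, Optimal error bounds for non-expansive fixed-point iterations in normed spaces, *Math. Program.*, **199** (2023), 343–374.
9. G. Gu, J. Yang, Tight sublinear convergence rate of the proximal point algorithm for maximal monotone inclusion problems, *SIAM J. Optim.*, **30** (2020), 1905–1921.
10. S. Sabach, S. Shtern, A first order method for solving convex bilevel optimization problems, *SIAM J. Optim.*, **27** (2017), 640–660.
11. M. Bravo, R. Cominetti, J. Lee, Minimax-optimal Halpern iterations for Lipschitz maps, arXiv:2601.15996.
12. R. I. Boţ, D.-K. Nguyen, Fast Krasnosel'skiĭ–Mann algorithm with a convergence rate of the fixed point iteration of $o(1/k)$, *SIAM J. Numer. Anal.*, **61** (2023), 2813–2843.
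13. R. I. Boţ, E. Chenchene, J. M. Fadili, Fast Krasnoselskii–Mann method with overrelaxation and preconditioners, arXiv:2411.18574.
14. T. Yang, T. Jiang, Y. Chi, A. Cutkosky, L. Xiao, Stochastic inertial Krasnosel'skii–Mann iteration achieves near-optimal sample complexity, arXiv:2609.28543.
15. J. J. Maulén, I. Fierro, J. Peypouquet, Inertial Krasnoselskii–Mann iterations, arXiv:2210.03791.
16. G. Barles, P. E. Souganidis, Convergence of approximation schemes for fully nonlinear second order equations, *Asymptotic Anal.*, **4** (1991), 271–283.
17. W. R. Mann, Mean value methods in iteration, *Proc. Amer. Math. Soc.*, **4** (1953), 506–510.
18. H. H. Bauschke, P. L. Combettes, *Convex Analysis and Monotone Operator Theory in Hilbert Spaces*, 2nd ed., Springer, 2017.
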